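# TIGHT TIME BOUNDS UNDER GAP-ETH FOR APPROXIMATING MAXIMIN CLUSTERING WITH CENTROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the search for a fixed number of disjoint clusters in a finite set of points of Euclidean space. The smallest cluster must be as large as possible, and in each cluster the sum of distances to the centroid must not exceed a given bound. Khandeev and Neshchadim gave a 1/2-approximation algorithm with running time $\mathcal O(N\log N)$ for two clusters on the line. We determine how far this result can be improved. For rational inputs of length $L$ and arbitrary dimension, we find a $(1-\varepsilon)$-approximate solution in time $L^{\mathcal O(1/\varepsilon^2)}$. Under the Gap Exponential Time Hypothesis, the order of this exponent is optimal. Under the same hypothesis, the complexity is not monotone in the required cluster size $M$: the optimal exponent grows linearly in $M$ up to $M=c/\varepsilon^2$, and falls to $\Theta(1/\varepsilon)$ for $M\ge C/\varepsilon^2$, where $c$ and $C$ are constants. Finally, on the line, with repeated points allowed, algebraic computation trees need depth $\Omega(N\log N)$ for every constant approximation ratio.

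**Keywords:** Euclidean space, clustering, max-min problem, centroid, approximation scheme, lower bound, Gap-ETH.

**MSC:** 90C27, 68Q17, 68W25.

## 1. INTRODUCTION

This paper concerns the choice of several large disjoint groups of points, each with a small total distance to its own mean. Points outside the groups are discarded, so the problem is a model of data cleaning.

Khandeev and Neshchadim [1] studied this problem for three kinds of centers. For centroids, their algorithm works only on the line. They asked for more accurate algorithms and for algorithms with more clusters, and left open whether faster ones exist.

Our aim is to answer these questions for centroids by lower bounds and matching algorithms. The answer reflects a special feature of the criterion. The centroid does not minimize the sum of distances, so a small shift of the centroid can change that sum at first order. As a result, the last $\Theta(\sqrt M)$ points of an $M$-element cluster are especially hard to obtain.

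## 2. PROBLEM STATEMENTS AND EARLIER RESULTS

All norms are Euclidean. The input may contain repeated points, which count as different elements. The number $k\ge2$ of clusters is fixed, and constants may depend on it. In [1], $k=2$.

**Definition 1.** *The scatter of a non-empty finite set $\mathcal C\subset\mathbb R^d$ is*
$$S(\mathcal C)=\sum_{y\in\mathcal C}\|y-\bar y(\mathcal C)\|,\qquad\text{where}\quad \bar y(\mathcal C)=\frac1{|\mathcal C|}\sum_{y\in\mathcal C}y .$$

**Problem BSD-CLUSTER** (with centroids). *Given* a set $\mathcal Y$ of $N\ge k$ points of $\mathbb R^d$ and a number $A\ge0$. *Find* non-empty disjoint $\mathcal C_1,\dots,\mathcal C_k\subset\mathcal Y$ with all $S(\mathcal C_i)\le A$ that maximize the value $\min_i|\mathcal C_i|$.

We denote the optimal value by $\mathrm{OPT}$. Except in Section 7, the data are rational, $d$ is part of the input, and $L$ is the bit length of the input. To describe the dependence on the cluster size, we use a version with two fixed parameters: an integer $M$ and a rational $\varepsilon\in(0,1)$.

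**Problem APPROX($M,\varepsilon$).** *Given* $\mathcal Y$ and $A$. *Find* a feasible solution of value at least $(1-\varepsilon)M$, or correctly report that $\mathrm{OPT}<M$.

Every $(1-\varepsilon)$-approximation algorithm solves this problem for all $M$.

BSD-CLUSTER is NP-hard on the line [2]. The algorithm of [1] has ratio $1/2$ and takes time $\mathcal O(N\log N)$ for $d=1$. Constant-factor algorithms for versions with more clusters appear in [3].

Similar problems have been studied with squared distances. One of them asks for the largest subset of bounded quadratic scatter [4]. Shenmaier [5] gave a scheme with exponent $\mathcal O(1/\varepsilon)$ for minimizing the quadratic scatter of a subset of given size. For that criterion, $\mathcal O(1/\varepsilon)$ sample points locate the center well enough [6]. Sampling also applies to unsquared distances with optimally chosen centers [7]. We know of no earlier approximation scheme for BSD-CLUSTER with centroids in unbounded dimension, and of no lower bound on the exponent of such a scheme.

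Call a system of $m$ constraints *$\delta$-far* if every assignment violates at least $\delta m$ of them. We use the following hypothesis [9], [10]; see also [11, Conjecture 2.5].

**Gap-ETH.** *For some $\delta,c_0>0$, no algorithm distinguishes in time $\mathcal O(2^{c_0n})$ between satisfiable and $\delta$-far 3-CNF formulas with $n$ variables and $\mathcal O(n)$ clauses.*

Our main result is as follows. "Requires time $L^{\Omega(t)}$" means that there is no algorithm with running time $\mathcal O(L^{c't})$, where $c'>0$ is independent of $M$ and $\varepsilon$.

**Theorem 2.** *Assume Gap-ETH. There are positive constants $c,C,M_0,\varepsilon_0$ such that the following holds for every rational $\varepsilon\in(0,\varepsilon_0)$.*

1. *If $M_0\le M\le c/\varepsilon^2$, then APPROX($M,\varepsilon$) is solvable in time $L^{\mathcal O(M)}$ and requires time $L^{\Omega(M)}$.*
2. *If $M\ge C/\varepsilon^2$, then APPROX($M,\varepsilon$) is solvable in time $L^{\mathcal O(1/\varepsilon)}$ and requires time $L^{\Omega(1/\varepsilon)}$.*
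3. *Finding a $(1-\varepsilon)$-approximate solution to BSD-CLUSTER is possible in time $L^{\mathcal O(1/\varepsilon^2)}$ and requires time $L^{\Omega(1/\varepsilon^2)}$.*

*The upper bounds are deterministic and do not need the hypothesis.*

Section 3 contains the common part of the two reductions, and Sections 4 and 5 complete them. Section 6 presents the algorithms and proves Theorem 2. Section 7 treats the line.

## 3. GENERAL SCHEME OF THE REDUCTIONS

### 3.1. From a gap in scatter to a gap in cardinality

**Proposition 3.** *When an element $y$ is added to a non-empty set $\mathcal C$,*
$$0\le S(\mathcal C\cup\{y\})-S(\mathcal C)\le2\|y-\bar y(\mathcal C)\|.$$

*Proof.* Let $n=|\mathcal C|$ and $t=\|y-\bar y(\mathcal C)\|$. The centroid moves by $t/(n+1)$, so the old distances change by at most $nt/(n+1)$ in total. The distance from $y$ to the new centroid is exactly $nt/(n+1)$. □

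In particular, subsets of feasible clusters are feasible, and the scatter of a set is at least its diameter.

**Proposition 4.** *Let $\mathcal P$ consist of at least $M$ points of norm at most 2, and let $A_0\ge0$, $H\ge7$. From numerical approximations to $\mathcal P$ and $A_0$, one can construct in polynomial time an instance of BSD-CLUSTER with distinct rational points such that:*

1. *if some $M$-element subset of $\mathcal P$ has scatter at most $A_0$, then $\mathrm{OPT}\ge M$;*
2. *if all such subsets have scatter at least $A_0+H$, then $\mathrm{OPT}<M-H/20$.*

*Proof.* Move each point by at most $1/(2M)$ to make the points rational and distinct. The scatter of an $M$-element set changes by at most 1, and the new diameter is at most 5. Choose a rational $A\in[A_0+1,A_0+2]$. Let $\mathcal Y$ consist of $k$ translates of the new set, at distances greater than $A$ from one another. The first claim follows.

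A feasible cluster lies in one translate. In the second case it has $M-j$ points for some $j>0$. Complete it to $M$ points of the same translate. Proposition 3 gives $A_0+H-1\le A+10j$. Hence $j\ge(H-3)/10>H/20$. □

### 3.2. Encoding constraints by vectors

Fix $\delta\in(0,1]$. Consider $m$ constraints over an alphabet $\Sigma$, each on one, two or three variables, and an integer $1\le G\le m$. Divide the constraints into $G$ non-empty groups of size at most $b=\lceil m/G\rceil\le2m/G$. Such grouping is standard in parameterized lower bounds; see [11].

Let $\mathcal A_g$ be the set of assignments to the variables of group $g$ that satisfy all its constraints. We assume that every $\mathcal A_g$ is non-empty, since otherwise the system is recognized as unsatisfiable. Both reductions will take time
$$\bigl(Mm|\Sigma|^{3b}\bigr)^{\mathcal O(1)},\tag{1}$$
where the outer exponent is an absolute constant.

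An *occurrence* is a pair $(j,v)$ in which $v$ is a variable of constraint $j$. Let $m'\in[m,3m]$ be the number of occurrences. Introduce a coordinate $(j,v,\sigma)$ for each occurrence and each $\sigma\in\Sigma$. For $a\in\mathcal A_g$, let $u_{g,a}$ equal $1/\sqrt{3b}$ in the coordinates $(j,v,a(v))$ with $j$ in group $g$, and zero elsewhere.

These vectors have norm at most 1, and vectors of different groups are orthogonal. Any sum of one vector from each group has squared norm
$$Z=\frac{m'}{3b},\qquad \frac G6\le Z\le G.$$
Let $\Pi$ be the orthogonal projection that, for each $v$ and $\sigma$, replaces the coordinates $(j,v,\sigma)$ by their average over $j$.

**Proposition 5.** *If the system is satisfiable, there are $a_g\in\mathcal A_g$ such that $X=\sum_gu_{g,a_g}$ satisfies $\Pi X=X$. If it is $\delta$-far, then*
$$\|\Pi X\|^2\le(1-\delta/3)Z$$
*whenever $X=\sum_gX_g$ and each $X_g$ is a convex combination of the vectors of group $g$.*

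*Proof.* In the first case, restrict a satisfying assignment to the groups.

In the second case, write $X_g=\mathbb E\,u_{g,a_g}$ for a random $a_g\in\mathcal A_g$. Give each occurrence $(j,v)$ of group $g$ the value $a_g(v)$. Suppose that $v$ has $n_v$ occurrences, and let $\pi_v(\sigma)$ be the expected fraction of them with value $\sigma$. Choose $\alpha(v)$ maximizing $\pi_v$. Then
$$3b\,\|\Pi X\|^2=\sum_vn_v\sum_\sigma\pi_v(\sigma)^2\le\sum_vn_v\pi_v(\alpha(v)).$$
The last sum is the expected number of occurrences that agree with $\alpha$. Every constraint violated by $\alpha$ has a disagreeing occurrence. Thus the sum is at most $m'-\delta m\le(1-\delta/3)m'$. □

We also use the vectors $\hat e_g=e_g-\frac1G(1,\dots,1)\in\mathbb R^G$. They have norm at most 1 and sum to zero.

## 4. LOWER BOUND FOR SMALL CLUSTERS

In this construction, copies of the origin turn the length of a sum of vectors into a term of the scatter. Choosing a subset with a short sum is known to be NP-hard [8]. We need a gap version, in which the sum either vanishes or has length of order at least $\sqrt M$.

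**Proposition 6.** *There are $\gamma>0$ and $M_0$, depending only on $\delta$, with the following property. For $M\ge M_0$ and $G=\lfloor M/4\rfloor\le m$, one can construct in time (1) an instance with $\mathrm{OPT}\ge M$ if the system is satisfiable, and $\mathrm{OPT}<M-\gamma\sqrt M$ if it is $\delta$-far.*

*Proof.* Give each pair $(g,a)$, $a\in\mathcal A_g$, a private coordinate with basis vector $e_{g,a}$. Define two points
$$p^\pm_{g,a}=\Bigl(\tfrac1{20}(I-\Pi)u_{g,a},\ \tfrac1{20}\hat e_g,\ \pm r_{g,a}e_{g,a}\Bigr),$$
where $r_{g,a}\in[0.99,1]$ is chosen to make their norm 1. Let $\mathcal P$ consist of these points and $M-2G$ copies of the origin.

Suppose that the system is satisfiable. Take the $2G$ points $p^\pm_{g,a_g}$ given by Proposition 5, together with all copies of the origin. Their sum is zero, so their scatter is $A_0=2G$.

Now let the system be $\delta$-far, and let $\mathcal C\subset\mathcal P$ have $M$ elements. It contains $t\ge2G$ unit vectors. Denote their sum by $s$. For a unit vector $p$ we have $\|p-s/M\|\ge1-\langle p,s\rangle/M$, and therefore
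$$S(\mathcal C)\ge t+\frac{\|s\|\,(M-t-\|s\|)}{M}.\tag{2}$$
At most $t$ private coordinates of $s$ are non-zero, and each has absolute value at most 1. Hence $\|s\|\le\sqrt2\,t/20+\sqrt t\le M/10$ for large $M$.

If $t>2.1G$, then (2) gives $S(\mathcal C)\ge2.1G-M/100\ge2.05G$. Otherwise it gives
$$S(\mathcal C)\ge2G+\|s\|/3,\tag{3}$$
and we bound $\|s\|$ from below.

Let $t_g$ be the number of selected points of group $g$. Call the group *good* if these points are exactly $p^+_{g,a_g}$ and $p^-_{g,a_g}$ for some $a_g$. For every other group, choose $a_g\in\mathcal A_g$ arbitrarily.

Each group that is not good has its own coordinate of $s$ with absolute value at least $(t_g+2)/120$. If $t_g=2$, take a non-zero private coordinate. If $t_g\ne2$, take the coordinate $(t_g-t/G)/20$ of the second block, and use $2\le t/G\le2.1$.

Let $U$ be the sum of the vectors $u_{g,a}$ over the selected points, and let $X=\sum_gu_{g,a_g}$. By orthogonality of the groups,
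$$\|U-2X\|^2\le\sum_{g\text{ not good}}(t_g+2)^2\le120^2\|s\|^2.$$
The first block of $s$ gives $\|(I-\Pi)U\|\le20\|s\|$. Consequently $\|(I-\Pi)X\|\le70\|s\|$. On the other hand, by Proposition 5,
$$\|(I-\Pi)X\|^2=Z-\|\Pi X\|^2\ge\delta Z/3\ge\delta G/18.$$
Thus $\|s\|\ge\sqrt{\delta G}/300$.

By (3), in both cases $S(\mathcal C)\ge A_0+H$ with $H=\sqrt{\delta G}/900$. For large $M$ we have $H\ge7$, and Proposition 4 applies. □

## 5. LOWER BOUND FOR LARGE CLUSTERS

The relative gap in Proposition 6 vanishes as $M$ grows. For large clusters we use a second-order effect, produced by three types of points at different distances from the centroid. We first arrange that a cluster of small scatter must contain the three types in nearly prescribed proportions.

### 5.1. An auxiliary function

Let $\mu>0$ be small. For $f=(f_1,f_2)$ with $f_1,f_2\ge0$ and $2\mu\le f_1+f_2\le1$, put $f_0=1-f_1-f_2$ and
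$$D_0=\sqrt{\mu^2+f_1^2},\qquad D_1=\sqrt{1+(1-f_1)^2},\qquad D_2=\sqrt{4+f_1^2},$$
$$\Psi(f)=\sum_{i=0}^2f_iD_i,\qquad \omega(f)=\sum_{i=0}^2\frac{f_i}{2D_i}-\frac1{D_2},\qquad \nu(f)=\frac1{D_1}-\frac1{D_2}.$$

**Proposition 7.** *For every sufficiently small rational $\mu>0$, there is a point $f^*$ with positive algebraic coordinates and $f_1^*+f_2^*=2\mu$ such that*
$$\Psi(f)\ge\Psi(f^*)+\frac\mu2\|f-f^*\|^2\tag{4}$$
*on the whole domain. Moreover, $\omega(f^*)\ge1$ and $0<\nu(f^*)\le1/2$.*

*Proof.* Let $\psi(t)=\Psi(t,2\mu-t)$ for $0\le t\le2\mu$. Uniformly in $t$, as $\mu\to0$,
$$\psi'(t)=\frac{t}{\sqrt{\mu^2+t^2}}+\sqrt2-2+\mathcal O(\mu),\qquad \psi''(t)\ge\frac{1-2\mu}{5^{3/2}\mu}-\mathcal O(1).$$
For small $\mu$, we get $\psi'(0)<0<\psi'(2\mu)$ and $\psi''\ge2$. Let $t^*$ be the unique root of $\psi'$, which is algebraic, and put $f^*=(t^*,2\mu-t^*)$. Then $\psi(t)\ge\Psi(f^*)+(t-t^*)^2$. Also $\Psi(f^*)\le\psi(0)\le5\mu$.

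If $f_1+f_2\ge6\mu$, then $\Psi(f)\ge6\mu$. This gives (4), because $\|f-f^*\|^2\le2$.

In the region $f_1+f_2\le6\mu$, both partial derivatives of $\Psi$ are at least $\sqrt2-\mathcal O(\mu)\ge1$. Scale $f$ down to a point $f'$ with coordinate sum $2\mu$. Then
$$\Psi(f)-\Psi(f^*)\ge\|f-f'\|+\tfrac12\|f'-f^*\|^2\ge\tfrac14\|f-f^*\|^2.$$

Finally, $\omega(f^*)\ge(1-2\mu)/(2\sqrt5\,\mu)-1/2$ and $\nu(f^*)=1/\sqrt2-1/2+\mathcal O(\mu)$. □

Fix such a $\mu$. Write $\Psi^*=\Psi(f^*)$, $\omega^*=\omega(f^*)$ and $\kappa=\nu(f^*)/(2\omega^*)\in(0,1/4]$. These are absolute algebraic constants.

### 5.2. The reduction

**Proposition 8.** *There are $c_1,C_1>0$, depending only on $\delta$, with the following property. For $1\le G\le m$ and $M\ge C_1G$, one can construct in time (1) an instance with $\mathrm{OPT}\ge M$ if the system is satisfiable, and $\mathrm{OPT}<(1-c_1/G)M$ if it is $\delta$-far.*

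*Proof.* Put $\beta=\delta/12$, taking $\delta$ rational without loss of generality. Let $\eta>0$ be a small rational constant, to be chosen in terms of $\delta$. In this proof, constants in $\mathcal O(\cdot)$ may depend on $\delta$, but not on $\eta$, $G$ or $M$. We assume $M\ge G$.

*Construction.* Every point has the form $y=(t_y,\ \eta w_y,\ r_ye_y)$, where $e_y$ is the basis vector of a coordinate used by no other point. The set $\mathcal P$ contains three types of points.

- Type 0 consists of $\lfloor(1-2\mu)M\rfloor$ points with $t_y=0$, $w_y=0$ and $r_y=\mu$.
- Type 1 has $M$ points for each pair $(g,a)$, with $t_y=1$, $w_y=(\Pi u_{g,a},\ \hat e_g/\sqrt\beta)$ and $r_y=\sqrt{1-\eta^2\|w_y\|^2}$.
- Type 2 has $M$ points for each pair $(g,a)$, with $t_y=0$, $w_y=\bigl(-(1-\kappa)\frac{f_1^*}{f_2^*}\Pi u_{g,a},\ 0\bigr)$ and $r_y=\sqrt{4-\eta^2\|w_y\|^2}$.

Since $\|w_y\|=\mathcal O(1)$, the roots are real for small $\eta$. All points have norm at most 2.

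*Expansion of the scatter.* Let $\mathcal C\subset\mathcal P$ have $M$ elements, with a fraction $f_i$ of type $i$. Then $f$ lies in the domain of $\Psi$. Put
$$\Delta=\|f-f^*\|,\qquad w=\frac1M\sum_{y\in\mathcal C}w_y,\qquad w'=\frac1M\sum_{y\in\mathcal C\text{ of type }1}w_y.$$
The private coordinates contribute $r_y^2+\mathcal O(1/M)$ to the squared distance from $y\in\mathcal C$ to the centroid. Hence, for $y$ of type $i$,
$$\|y-\bar y(\mathcal C)\|^2=D_i^2+\eta^2\bigl(\|w\|^2-2\langle w_y,w\rangle\bigr)+\mathcal O(1/M).$$
We have $D_i\ge\mu$, and $|\sqrt{D^2+x}-D-x/(2D)|\le x^2/(2D^3)$ for $x\ge-D^2$. Taking roots and averaging over $\mathcal C$ gives
$$\frac{S(\mathcal C)}M=\Psi(f)+\eta^2\bigl(\omega(f)\|w\|^2-\nu(f)\langle w',w\rangle\bigr)+\mathcal O\Bigl(\eta^4\|w\|^2+\frac1M\Bigr).$$
The functions $\omega$ and $\nu$ are Lipschitz, so
$$\frac{S(\mathcal C)}M=\Psi(f)+\eta^2\omega^*\bigl(\|w\|^2-2\kappa\langle w',w\rangle\bigr)+\mathcal O\Bigl(\eta^2\Delta\|w\|+\eta^4\|w\|^2+\frac1M\Bigr).\tag{5}$$
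Define
$$\Gamma=\eta^2\omega^*\kappa^2(f_1^*)^2Z/G^2=\Theta(\eta^2/G).$$

*Satisfiable systems.* Take $a_g$ and $X$ from Proposition 5. Select all points of type 0 and $\lfloor f_1^*M\rfloor$ points of type 1, and fill the remaining places with type 2. Spread the points of each of the last two types as evenly as possible over the pairs $(g,a_g)$. Then $\Delta=\mathcal O(1/M)$. Up to errors of norm $\mathcal O(\sqrt G/M)$,
$$w'=(f_1^*X/G,\ 0),\qquad w=(\kappa f_1^*X/G,\ 0).$$
Since $\|X\|^2=Z\le G$, formula (5) gives $S(\mathcal C)/M=\Psi^*-\Gamma+\mathcal O(\eta^4/G+1/M)$. Thus, for small $\eta$,
$$S(\mathcal C)/M\le\Psi^*-(1-\beta/2)\Gamma+\mathcal O(1/M).\tag{6}$$

*Systems that are $\delta$-far.* Let $\mathcal C$ be any $M$-element subset. The first error term in (5) is at most $\mu\Delta^2/4+\mathcal O(\eta^4\|w\|^2)$ in absolute value. For small $\eta$, (4) and (5) therefore give
$$\frac{S(\mathcal C)}M\ge\Psi^*+\frac\mu4\Delta^2+\eta^2\omega^*Q-\mathcal O\Bigl(\frac1M\Bigr),\quad\text{where } Q=(1-\beta)\|w\|^2-2\kappa\langle w',w\rangle.\tag{7}$$

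Suppose that $\mathcal C$ has $\xi_gM$ points of type 1 from group $g$. Let $X_g$ be the mean of their vectors $u_{g,a}$, or any vector of that group if $\xi_g=0$. Put
$$X=\sum_gX_g,\qquad u=\Pi\sum_g\xi_gX_g,\qquad h=(\xi_g-f_1/G)_{g=1}^G.$$
Then $w'=(u,h/\sqrt\beta)$, and $w$ has the same second block. Minimize $Q$ over the first block of $w$ and use $1-\beta-2\kappa\ge1/4$. This yields
$$Q\ge-\frac{\kappa^2\|u\|^2}{1-\beta}+\frac{\|h\|^2}{4\beta}.$$

The vectors $X_g$ are orthogonal and have norm at most 1. Therefore
$$\Bigl\|u-\frac{f_1^*}G\Pi X\Bigr\|^2\le\sum_g\Bigl(\xi_g-\frac{f_1^*}G\Bigr)^2\le\|h\|^2+\Delta^2.$$
By Proposition 5,
$$\|u\|^2\le(1+\beta)(1-4\beta)(f_1^*)^2Z/G^2+(1+1/\beta)(\|h\|^2+\Delta^2).$$
Now $(1+\beta)(1-4\beta)\le(1-\beta)(1-2\beta)$ and $\kappa^2(1+1/\beta)/(1-\beta)\le1/(4\beta)$. Hence
$$Q\ge-(1-2\beta)\kappa^2(f_1^*)^2Z/G^2-\Delta^2/(4\beta).$$
If $\eta^2\omega^*\le\mu\beta$, substitution into (7) gives
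$$S(\mathcal C)/M\ge\Psi^*-(1-2\beta)\Gamma-\mathcal O(1/M).\tag{8}$$

*The gap.* Fix $\eta$ small enough for all the steps above and for $\Gamma\le\Psi^*$. Choose $C_1$ so that, for $M\ge C_1G$, the errors in (6) and (8) are at most $\beta\Gamma/4$ and $\beta\Gamma M\ge7$. Apply Proposition 4 with $A_0=M(\Psi^*-\Gamma+3\beta\Gamma/4)$ and $H=\beta\Gamma M=\Omega(M/G)$. □

## 6. MATCHING ALGORITHMS

If $A=0$, feasible clusters consist of equal points, and the problem is solved by counting multiplicities. We assume $A>0$ and put $K=\lceil\sqrt{8k}\,\rceil$.

**Definition 9.** *A fractional cluster is a non-zero vector $x\in[0,1]^{\mathcal Y}$. Its mass is $|x|=\sum_yx_y$ and its centroid is $z(x)=\sum_yx_yy/|x|$. We put*
$$S(x)=\sum_yx_y\|y-z(x)\|,\qquad V(x)=\Bigl(\sum_yx_y\|y-z(x)\|^2\Bigr)^{1/2}.$$

Rounding $x$ will increase the scatter by about $KV(x)$ at most. We first show that discarding mass $\mathcal O(\sqrt M)$ pays for this increase, however uneven the distances are.

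### 6.1. Trimming and rounding

**Proposition 10.** *Let $|\mathcal C|=M$ and $0<r\le M/2$. There is a fractional cluster $x$ of mass $M-r$, supported on $\mathcal C$, such that*
$$S(x)+\frac{r}{3\sqrt M}V(x)\le S(\mathcal C).$$

*Proof.* Put $n=M-r$ and $\varphi(y)=\sqrt{\|y\|^2+\theta^2}$, where $\theta>0$. Let $x$ minimize $\Phi(x)=\sum_yx_y\varphi(y-z(x))$ among the vectors of mass $n$ in $[0,1]^{\mathcal C}$. Move the origin to $z(x)$, and let $\mathbb E$ denote the average with weights $x_y/n$. Define
$$v=\mathbb E\frac{y}{\varphi(y)},\qquad \xi_y=\langle v,y\rangle,\qquad h_y=\varphi(y)-\xi_y>0.$$
With the denominator of $z(x)$ held at $n$, the numbers $h_y$ are the partial derivatives of $\Phi$ at $x$. By optimality, there is $\lambda>0$ such that $h_y\le\lambda$ whenever $x_y>0$, and $h_y\ge\lambda$ whenever $x_y<1$.

We first prove that
$$V(x)\le2\lambda\sqrt n.\tag{9}$$
Let $q$ be the total weight $x_y/n$ of the points with $\xi_y\le0$. It is positive, because $\mathbb E\xi=0$. From $\|v\|^2=\mathbb E[\xi_y/\varphi(y)]\le(1-q)\|v\|$ we obtain $\|v\|\le1-q$. On the support of $x$, therefore, $q\|y\|\le h_y\le\lambda$ and
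$$-\lambda\le\xi_y\le\lambda/q.$$
The positive and negative parts of $\xi$ satisfy $\mathbb E\xi_+=\mathbb E\xi_-\le q\lambda$. Hence $\mathbb E\xi_+^2\le\lambda^2$. Since $\|y\|\le\lambda+(\xi_y)_+$ on the support, Minkowski's inequality gives (9).

Next, put $o_y=1-x_y$ for $y\in\mathcal C$. Then $\sum_yo_y=r$, and the centroid of $\mathcal C$ is $c=\frac1M\sum_yo_yy$. The function $\varphi$ is convex and 1-Lipschitz, so
$$\sum_yx_y\varphi(y-c)\ge\Phi(x)-n\langle v,c\rangle=\Phi(x)-\frac nM\sum_yo_y\xi_y,$$
$$\sum_yo_y\varphi(y-c)\ge\sum_yo_y\varphi(y)-r\|c\|\ge\frac nM\sum_yo_y\varphi(y).$$
Add these inequalities and use (9) and $n\ge M/2$:
$$S(\mathcal C)+M\theta\ge\Phi(x)+\frac nM\sum_yo_yh_y\ge S(x)+\frac{nr\lambda}M\ge S(x)+\frac{r}{3\sqrt M}V(x).$$
Let $\theta\to0$ along a sequence for which the minimizers converge. □

**Proposition 11.** *Let $s\ge3$ be an integer, and let $x^1,\dots,x^k$ be rational fractional clusters with $\sum_ix^i_y\le1$ for all $y$. In polynomial time one can find disjoint sets $\mathcal C_i$ such that*
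$$|\mathcal C_i|\ge|x^i|-K\sqrt{|x^i|},\qquad S(\mathcal C_i)\le(1+1/s)S(x^i)+KV(x^i),$$
*where $S(\emptyset)=0$.*

*Proof.* Put $z_i=z(x^i)$. Choose rational numbers $\ell_{iy}$ between $\|y-z_i\|$ and $(1+1/s)\|y-z_i\|$. Independently assign each $y$ to at most one cluster, choosing $\mathcal C_i$ with probability $x^i_y$. Let
$$a_i=\sum_{y\in\mathcal C_i}\ell_{iy}-\sum_yx^i_y\ell_{iy},\qquad b_i=\sum_{y\in\mathcal C_i}(y-z_i),$$
$$Q=\sum_{i=1}^k\left(\frac{(|\mathcal C_i|-|x^i|)^2}{|x^i|}+\frac{a_i^2+\|b_i\|^2}{V(x^i)^2}\right).$$
If $V(x^i)=0$, then $a_i$ and $b_i$ vanish, and we omit the second fraction.

Each of $|\mathcal C_i|-|x^i|$, $a_i$ and $b_i$ has mean zero. Adding variances gives $\mathbb EQ\le k(2+(1+1/s)^2)\le4k$. Since $Q$ is a rational quadratic polynomial in the indicators, the method of conditional expectations finds an outcome with $Q\le4k$.

This outcome has the required cardinalities, and $|a_i|+\|b_i\|\le\sqrt{8k}\,V(x^i)$. It remains to use $S(\mathcal C_i)\le\sum_{y\in\mathcal C_i}\|y-z_i\|+\|b_i\|$. □

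### 6.2. A list of convex majorants

A sample of $s$ points locates a centroid only to relative accuracy about $1/\sqrt s$. To obtain error $\mathcal O(1/s)$, we keep the centroid variable and guess only its distances to the points. These enter the quadratic majorant of Weiszfeld's method [13], in which their error is squared. The proof also uses the perceptron argument [14] and sample means as in [6].

**Proposition 12.** *Let $n\in\{1,\dots,N\}$ and $s=h^2$, where $h\ge14$ is an integer. In time $L^{\mathcal O(s)}$ one can list pairs $(P,U)$, where $P$ is a rational polytope of fractional clusters of mass $n$ and $U$ is a rational convex quadratic function, such that:*

1. *$S(x)+KV(x)\le U(x)$ for every listed pair and every $x\in P$;*
2. *if $|x|=n$ and $S(x)+\sqrt2KV(x)\le A$, then $x\in P$ and $U(x)\le(1+118/s)A$ for some listed pair.*

*Proof.* A pair is specified by a point $p\in\mathcal Y$, which we take as the origin, positive numbers $\rho_y$ ($y\in\mathcal Y$) and $W_0$, a number $V_0\ge0$, and a vector $c$. Consider the following linear functions of $x$:
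$$z=\frac1n\sum_yx_yy,\qquad a=\sum_y\frac{x_y}{\rho_y}y,\qquad W=\sum_y\frac{x_y}{\rho_y}.$$
Let $P$ be given by $x\in[0,1]^{\mathcal Y}$, $|x|=n$, $W\le W_0$ and $\sum_yx_y\|y\|^2\le V_0^2$. Put
$$U(x)=\sum_y\frac{x_y}2\Bigl(\rho_y+\frac{\|y-z\|^2}{\rho_y}\Bigr)+\frac{W_0-W}2\|z\|^2+\frac{\|a-W_0c\|^2}{2W_0}+KV_0.\tag{10}$$
On expansion, the cubic terms cancel, and $U$ becomes an affine function plus $\|a-W_0z\|^2/(2W_0)$. So $U$ is convex and quadratic. On $P$, the first term of (10) is at least $S(x)$, the next two are non-negative, and $V(x)\le V_0$. This proves the first claim for any choice of parameters.

Now let $x$ satisfy the assumptions of the second claim. We choose the parameters from finite sets that do not depend on $x$. The list consists of all combinations.

*Choice of $p$ and $\rho$.* Let $p$ be the point of $\mathcal Y$ nearest to the centroid of $x$. Put $\tau=A/(sn)$ and $d_y=\sqrt{\|y-z\|^2+\tau^2}$. Then
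$$\|z\|\le s\tau,\qquad \|z\|\le d_p\le d_y,\qquad \|y\|\le2d_y,\qquad \sum_yx_yd_y\le S(x)+\frac As\le2A.$$
Let $R^2$ be the least multiple of $\tau^2/h$ that is at least $d_p^2$. It has at most $h(s^2+1)$ possible values, and $R\le1.1d_y$ for all $y$.

Start with $v=0$. While some $y\in\mathcal Y$ has $|\langle y,z-v\rangle|>R\|y\|/h$, add $\pm Ry/(h\|y\|)$ to $v$, with the sign of this inner product. Each step decreases $\|z-v\|^2$ by more than $R^2/s$. Thus there are at most $s$ steps, and at most $(2N+1)^s$ possible results for given $p$ and $R$.

For the final $v$, put $t_y=\|y\|^2-2\langle y,v\rangle+R^2$. Then
$$|t_y-d_y^2|\le2R\|y\|/h+\tau^2/h\le6d_y^2/h.$$
In particular, $t_y\ge\tau^2/2$. Let $\rho_y$ be a rational number within $\tau/h$ of $\sqrt{\max(t_y,\tau^2/2)}$. This number is positive for every choice of $p$, $R$ and $v$. For the present choice,
$$|\rho_y-d_y|\le7d_y/h\le d_y/2.$$
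Hence the first term of (10) is at most
$$\sum_yx_y\Bigl(d_y+\frac{(\rho_y-d_y)^2}{2\rho_y}\Bigr)\le\Bigl(1+\frac{49}s\Bigr)\sum_yx_yd_y\le S(x)+\frac{99A}s.$$

*Choice of $W_0$.* Since $\sum_yx_y\rho_y\le3A$ and $\rho_y\ge\tau/2$, we have $n^2/(3A)\le W\le2sn^2/A$. Round $W$ up to a multiple $W_0$ of $n^2/(3sA)$. There are at most $6s^2$ possibilities, and $W_0\le(1+1/s)W$. Also $W\|z\|^2\le\sum_yx_yd_y^2/\rho_y\le4A$. So the second term of (10) is at most $2A/s$.

*Choice of $c$.* Put $B=\sum_yx_y\|y\|^2/\rho_y\le16A$. The Cauchy–Schwarz inequality gives $\|a\|^2\le WB$. Let $c$ be the mean of $s$ independent points drawn with probabilities $x_y/(\rho_yW)$. Then $\mathbb Ec=a/W$, and
$$\mathbb E\frac{\|a-W_0c\|^2}{2W_0}\le\frac{\|a\|^2}{2W_0s^2}+\frac{W_0B}{2Ws}\le\frac Bs\le\frac{16A}s.$$
One of the at most $N^s$ possible means satisfies this bound.

*Choice of $V_0$.* By the choice of $p$, we have $\sum_yx_y\|y\|^2=V(x)^2+n\|z\|^2\le2V(x)^2$. Round $\sqrt2V(x)\le A/K$ up to a multiple $V_0$ of $A/(Ks)$. There are $s+1$ possibilities.

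With these choices, $x\in P$ and $U(x)\le S(x)+\sqrt2KV(x)+(99+2+16+1)A/s$. □

### 6.3. Approximation algorithm

**Algorithm $\mathcal A(\mathcal Y,A,\varepsilon)$**

*Input:* $\mathcal Y\subset\mathbb Q^d$, rational $A>0$, rational $\varepsilon\in(0,1)$.

1. Let $s$ be the least perfect square with $s\ge240/\varepsilon$. Store any $k$ disjoint singletons as the current solution.
2. For each $n=1,\dots,N$, construct the list of Proposition 12. Perform Steps 3 and 4 for every $k$-tuple $(P_1,U_1),\dots,(P_k,U_k)$ of its members.
3. Minimize $\max_iU_i(x^i)$, with additive error at most $A/s$, subject to $x^i\in P_i$ and $\sum_ix^i_y\le1$ for all $y$. Skip the tuple if this polytope is empty or the value found exceeds $(1+119/s)A$.
4. Apply Proposition 11 to $(1-\varepsilon)x^1,\dots,(1-\varepsilon)x^k$. Store the resulting sets if their minimum cardinality exceeds the current value.
5. Return the stored solution.

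**Proposition 13.** *Algorithm $\mathcal A$ takes time $L^{\mathcal O(1/\varepsilon)}$ and returns a feasible solution of value at least*
$$(1-\varepsilon)\mathrm{OPT}-11K\sqrt{\mathrm{OPT}}.$$

*Proof.* Step 3 approximately minimizes an explicit convex function over a rational polytope. The ellipsoid method does this in polynomial time [15]. The time bound follows from Proposition 12.

Scaling by $1-\varepsilon$ multiplies $S$ by $1-\varepsilon$ and $V$ by $\sqrt{1-\varepsilon}$. Hence every set produced in Step 4 has scatter at most
$$(1+1/s)\sqrt{1-\varepsilon}\,(1+119/s)A\le e^{120/s-\varepsilon/2}A\le A.$$

Let $M=\mathrm{OPT}$ and $r=\lceil5K\sqrt M\,\rceil$. If $r>M/2$, then $M<11K\sqrt M$, and the claimed bound is negative. Otherwise take $k$ disjoint feasible clusters of size exactly $M$. Proposition 10 gives fractional clusters of mass $n=M-r$ with disjoint supports and $S+\sqrt2KV\le A$. By Proposition 12, some tuple for this $n$ passes Step 3. Its rounded sets have size at least
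$$(1-\varepsilon)(M-r)-K\sqrt M\ge(1-\varepsilon)M-11K\sqrt M.\qquad\square$$

*Proof of Theorem 2.* We begin with the upper bounds. All solutions with clusters of size $M$ can be enumerated in time $L^{\mathcal O(M)}$. Their feasibility can be tested exactly within this time, since root separation bounds allow a sum of $M$ square roots to be compared with $A$ in time $2^{\mathcal O(M)}L^{\mathcal O(1)}$ [16]. This gives part 1.

Put $C=(22K)^2$. If $\mathrm{OPT}\ge C/\varepsilon^2$, then $\mathcal A(\mathcal Y,A,\varepsilon/2)$ returns a solution of value at least $(1-\varepsilon)\mathrm{OPT}$. This gives part 2. For part 3, also enumerate all cluster sizes below $C/\varepsilon^2$ and return the best solution found.

For the lower bounds, apply the reductions to a formula from Gap-ETH with $m\ge G$ clauses.

- In part 1, take $c=\gamma^2$. Then $\varepsilon M\le\gamma\sqrt M$. Use Proposition 6, where $G=\lfloor M/4\rfloor$.
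- In part 2, use Proposition 8 with $G=\lfloor\min(c_1,1/C_1)/\varepsilon\rfloor$. Then $c_1/G\ge\varepsilon$ and $M\ge1/\varepsilon\ge C_1G$.

In both cases, an algorithm for APPROX($M,\varepsilon$) distinguishes satisfiable formulas from $\delta$-far ones. For fixed $M$ and $\varepsilon$, (1) bounds both the construction time and $L$ by $m^{\mathcal O(1)}2^{\mathcal O(m/G)}$. An algorithm with running time $\mathcal O(L^{c'G})$ would therefore decide the gap problem in time $2^{\mathcal O((c'+1/G)m)}$ times a polynomial in $m$. Since $m=\mathcal O(n)$, this contradicts Gap-ETH when $c'$ is small and $G$ is large. The latter is ensured by the choice of $M_0$ and $\varepsilon_0$.

The lower bound in part 3 follows from part 1 with $M=\lfloor c/\varepsilon^2\rfloor$. □

**Remark 14.** *Under Gap-ETH, the term $11K\sqrt{\mathrm{OPT}}$ in Proposition 13 cannot be replaced by $\frac\gamma2\sqrt{\mathrm{OPT}}$ for any algorithm with the same time bound. Otherwise, taking $\varepsilon$ just below $\gamma/(2\sqrt M)$ would decide the instances of Proposition 6 in time $L^{\mathcal O(\sqrt M)}$.*

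A slightly weaker form of part 3 holds under the ordinary Exponential Time Hypothesis (ETH).

**Proposition 15.** *Under ETH, BSD-CLUSTER has no approximation scheme with running time $F(\varepsilon)L^{\mathcal O(1/\varepsilon^{2-\theta})}$, for any constant $\theta\in(0,2)$ and any computable $F$.*

*Proof.* Guruswami, Lin, Ren, Sun and Wu [12] proved the following under ETH, for some constant $\delta>0$ and every computable $F'$. Distinguishing satisfiable from $\delta$-far systems of $m=\mathcal O(t)$ binary constraints on $t$ variables requires time $F'(t)|\Sigma|^{t^{1-o(1)}}$.

Repeat the constraints if necessary so that $4m\ge M_0$. Apply Proposition 6 with $M=4m$ and $G=m$, and take a rational $\varepsilon\in[\gamma/(2\sqrt M),\gamma/\sqrt M]$. Here $L=(m|\Sigma|)^{\mathcal O(1)}$. The assumed scheme would decide the gap problem in time $F'(t)|\Sigma|^{\mathcal O(t^{1-\theta/2})}$ for a computable $F'$, a contradiction. □

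## 7. LOWER BOUND FOR THE ONE-DIMENSIONAL PROBLEM

We finally show that the running time in [1] cannot be reduced even by giving up most of the accuracy. As in [1, Section 6], the input is a sequence of real numbers, possibly with repetitions.

The model is the deterministic algebraic computation tree. It has arithmetic operations, square roots and sign tests, and each leaf names the index sets of a solution. By Ben-Or's theorem [17], the inputs that reach any chosen collection of leaves in a tree of depth $T$ with $N$ variables form a set with $2^{\mathcal O(T+N)}$ connected components.

Lower bounds for deciding exactly whether some value has a given multiplicity were proved in [18], [19]. We need a bound that survives a large gap in the multiplicity. The proof counts components in coordinate sections, in the spirit of Vitushkin's entropy estimates; see [20].

**Proposition 16.** *Fix $A\ge0$ and $\theta\in(0,1)$, and let $N^{\theta-1}\le\alpha\le1$. Every algebraic computation tree that finds an $\alpha$-approximate solution to one-dimensional BSD-CLUSTER on all $N$-element inputs has depth $\Omega(N\log N)$.*

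*Proof.* By scaling, assume $A<1/(N+1)$. Let $\mathcal W\subset\mathbb R^N$ be the set of inputs on which the returned solution has value 1. It contains every input whose pairwise distances all exceed $A$. It contains no input with a value repeated at least $2k/\alpha$ times, since such an input has $\mathrm{OPT}\ge\lfloor2/\alpha\rfloor>1/\alpha$.

Put $q=\lfloor\alpha N/(4k)\rfloor-1=\Omega(N^\theta)$. Partition $[0,q]^N$ into *faces*, which are products of sets $\{j\}$ and $(j,j+1)$ with integer $j$. Call a face *live* if it meets $\mathcal W$. Call a live face *minimal* if its closure contains no other live face.

Each of the $q^N$ open cubes is live: give the $i$th coordinate the fractional part $i/(N+1)$. So each cube has a minimal face in its closure. A face lies in the closure of at most $2^N$ cubes. Hence there are at least $(q/2)^N$ minimal faces.

A live face has fewer than $(q+1)\cdot2k/\alpha\le N/2$ fixed coordinates. The live faces therefore have at most $2^N(q+1)^{N/2}$ different affine hulls. Some affine subspace $E$ is thus the hull of at least
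$$\left(\frac{q}{4\sqrt{q+1}}\right)^N=2^{\Omega(N\log N)}$$
minimal faces.

Each of these faces is open in $E$ and meets $\mathcal W$, while its boundary in $E$ misses $\mathcal W$. So $\mathcal W\cap E$ has at least that many components. Fix the coordinates that are constant on $E$ and apply Ben-Or's theorem. □

## 8. CONCLUSION

For centroids and any fixed number of clusters, the ratio $1/2$ of [1] can be raised to $1-\varepsilon$, and the restriction to the line can be removed. Under Gap-ETH, the optimal exponent of the running time is $\Theta(1/\varepsilon^2)$. This worst case occurs at cluster sizes of order $1/\varepsilon^2$. At sizes larger by a sufficiently large constant factor, the optimal exponent is $\Theta(1/\varepsilon)$. On the line, the running time of [1] is optimal in order among algebraic computation trees.

Our bounds do not determine the exponent for $c/\varepsilon^2<M<C/\varepsilon^2$. It also remains open whether Theorem 2 holds under ETH alone, and how the exponent depends on the number of clusters.
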